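\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Many bus operators in competition]{Many bus operators in competition: equilibria of the directed location game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Herrera and L\'opez analyzed a directed Salop model of bus competition for two operators and homogeneous demand. We treat any number $n$ of operators, each of whom can reach an arbitrary proper arc of the route. We prove that $\eps$-equilibria exist for every distribution of passengers. When the distribution has no atoms and full support, we characterize their limits as $\eps\to0$ and decide which limits are Nash equilibria. For identical buses with distinct starting points we obtain more. If demand is homogeneous and buses interact at most in pairs, the limit is unique and explicit. If the initial gaps are $O(1/n)$, every limit places the fleet, with high probability, within $O(n^{-1/3})$ of a cooperative solution.
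\end{abstract}

\maketitle

\section{Introduction}

This work concerns bus drivers who are paid according to the fares they collect and who share a one-way circuit. Herrera and L\'opez \cite{HL}, motivated by the concession system of Mexico City, describe this situation with a directed version of the location models of Hotelling \cite{Hot} and Salop \cite{Salop}. Each driver picks a speed between two limits, and earns the stretch of road that separates her from the next bus. The model accounts for three of the habits recorded in \cite{Foster}: hanging back, racing and overtaking.

The main result of \cite{HL}, their Theorem 1, deals with two identical buses and homogeneous demand. The buses race if they start together, hang back if they start far apart, and otherwise randomize according to an $\eps$-equilibrium. That paper asks whether equilibria exist with more players, what they look like, and what happens when passengers are unevenly distributed. The difficulty is that the game is no longer a duel. The reward for overtaking a bus depends on the random position of the following one, so each contest is tied to those further along the road.

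Our results are the following.

\begin{enumerate}
\item \textit{Existence and characterization.} There are $\eps$-equilibria for any number of buses and any demand. For atomless demand with full support, their limits, which we call \textit{limit equilibria}, are exactly the Nash equilibria under one explicit tie-breaking rule. We locate their atoms, bound their densities, and determine which of them are Nash equilibria of the original game (Theorem \ref{t:general}).

\item \textit{Explicit solutions.} For identical buses and homogeneous demand, we find the exact fleet size at which racing from a common start stops being an equilibrium. For distinct starts we list all pure equilibria, and we compute the unique limit equilibrium when buses interact at most in pairs (Theorem \ref{t:explicit}).

\item \textit{Many interacting buses.} Suppose that identical buses start at distinct points, and that no bus interacts with all the others. Then the incomes in any limit equilibrium are the gaps of a feasible deterministic timetable (Theorem \ref{t:timetable}). We bound the distance from this timetable to the one a cooperative fleet would choose (Theorem \ref{t:large}). When the initial gaps are $O(1/n)$, this determines the positions in all limit equilibria up to an error $O(n^{-1/3})$. For homogeneous demand it also gives the evolution of a large fleet over successive rounds (Theorem \ref{t:longrun}).
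\end{enumerate}

The existence proof is elementary. Most of the work lies in the third item, where neither symmetry nor uniqueness of the equilibrium is assumed.

Besides \cite{HL}, the closest literature treats directed location on an interval that is available to all players. In \cite{CBB} it is shown that such a game has no pure equilibrium. Two player mixed equilibria are computed in \cite{GLL} and \cite{Xef}, and the density $1/(\ell-t)$ in Theorem \ref{t:explicit} is the one that arises in that duopoly. Symmetric solutions of a related guessing game with few players are found in \cite{MM}. For undirected games with many players and a common strategy set, \cite{OP} and \cite{FHMT} show that symmetric equilibria come to follow the distribution of consumers; the latter gives rates when there are finitely many optimal locations. In our setting each player has her own strategy set, and these constraints shape the limit. The idea of absorbing the discontinuities of a game in a tie-breaking rule is due to \cite{SZ}, and its relation with $\eps$-equilibria is studied in \cite{BL}. Our use of the constant sum of payoffs to pass to the limit follows \cite{DM} and \cite{Reny}. Comparing players at the top of their supports is a familiar device in contests, see \cite{Siegel}. Finally, the cooperative solution is a periodic version of the classical taut string, see \cite{DK}.

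Section \ref{s:model} sets up the games, and Section \ref{s:results} states the results, with the repeated game in Subsection \ref{s:longrun}. Section \ref{s:concl} discusses what remains open. The proofs are collected in Appendix \ref{app}.

\section{The model}\label{s:model}

The route is a one-way circuit $\TT=\mathbb R/D\ZZ$, served by $n\ge2$ buses. Each operator keeps a constant speed for $T$ units of time. Choosing a speed is the same as choosing a final position, so we take the strategy space of bus $i$ to be an arc
$$I_i=[a_i,b_i],\qquad 0<b_i-a_i<D,$$
which we call its \textit{window}. The point $a_i$ corresponds to the lowest speed and $b_i$ to the highest. Arbitrary windows allow for speed limits that vary with the bus or with the part of the road.

We speak of \textit{identical buses} when, as in \cite{HL}, a bus starting at $x_i$ has $a_i=x_i+Tv_{min}$ and $b_i=a_i+d$, where the escape distance $d=T(v_{max}-v_{min})$ satisfies $0<d<D/2$.

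\subsection{Games with $n$ players}
Passengers are distributed according to a finite Borel measure $\rho$ on $\TT$. Atoms of $\rho$ represent designated stops. The fare and the fixed driving cost only change utilities by an increasing affine map, so we omit them.

\begin{itemize}
\item \textbf{Non-cooperative game}

Given final positions $z=(z_1,\dots,z_n)$, let $z_i^+$ be the first occupied point strictly ahead of $z_i$, which is $z_i+D$ if all buses are together. The income of bus $i$ is
\begin{equation}\label{e:u}
u_i(z)=\frac{\rho([z_i,z_i^+))}{\#\{j:z_j=z_i\}}.
\end{equation}
For two identical buses and Lebesgue measure, this is the game of \cite{HL}.

\textit{Except in Theorem \ref{t:general}.a, we assume that $\rho$ has no atoms and has full support.} We then measure all lengths with $\rho$, so that $\rho$ becomes Lebesgue measure and $\sum_iu_i=D$. This change of coordinates alters the lengths of the windows, but not the order of their endpoints.

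\item \textbf{Cooperative game}

Extend the labels to $\ZZ$ by $a_{k+n}=a_k+D$ and $b_{k+n}=b_k+D$, and suppose that
\begin{equation}\tag{A1}\label{A1}
a_k<a_{k+1}\quad\text{and}\quad b_k<b_{k+1}\qquad\text{for all }k\in\ZZ .
\end{equation}
This holds for identical buses with distinct starting points, whatever the demand. A \textit{timetable} is a sequence $(y_k)_{k\in\ZZ}$ with $a_k\le y_k\le b_k$ and $y_{k+n}=y_k+D$. Cooperating operators in \cite{HL} minimize the inequality of their incomes. Measuring inequality by the variance, we call a timetable $y^*$ \textit{cooperative} if it minimizes $\sum_{k=1}^n(y_{k+1}-y_k)^2$. By strict convexity, the gaps $h_k=y^*_{k+1}-y^*_k$ do not depend on the minimizer. The first order conditions read
\begin{equation}\label{e:kkt}
h_k<h_{k-1}\ \Longrightarrow\ y_k^*=a_k,\qquad\qquad h_k>h_{k-1}\ \Longrightarrow\ y_k^*=b_k .
\end{equation}
Thus the graph of $y^*$ is a string pulled taut between the graphs of $a$ and $b$. Applying \eqref{e:kkt} at both ends of a run of minimal gaps shows that every $h_k$ is positive, so $h_k$ is the income of bus $k$ under $y^*$.
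\end{itemize}

\subsection{Mixed strategies and $\eps$-equilibria}
A mixed profile $\mu=(\mu_1,\dots,\mu_n)$ lists the laws of independent positions $Z_i\in I_i$. We write $U_i(x)=\E\,u_i(x,Z_{-i})$. The profile is an $\eps$-equilibrium if $U_i(x)\le\E\,u_i(Z)+\eps$ for all $i$ and $x\in I_i$, and a Nash equilibrium if this holds with $\eps=0$. A \textit{limit equilibrium} is a weak limit of $\eps_m$-equilibria with $\eps_m\to0$. Every Nash equilibrium is a limit equilibrium. By compactness, every $\eps$-equilibrium with small $\eps$ is weakly close to a limit equilibrium.

We say that bus $i$ is \textit{capped} if $z_i=b_i$, and \textit{free} otherwise. The \textit{priority game} differs from \eqref{e:u} only at points occupied by both free and capped buses. There the free buses share the income equally, and the capped ones get nothing. The interpretation is that a driver with speed to spare can edge ahead of one who has none. We denote the utilities of this game by $\bar u_i$ and $\bar U_i$. Note that $\sum_i\bar u_i=D$.

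Lastly, let $\delta(x,z)\in(0,D]$ be the distance from $x$ to $z$ in the direction of traffic, with $\delta(x,x)=D$. For a set $S$ of buses, define
$$R_S(x)=\min\big(\{D\}\cup\{\delta(x,Z_j):j\notin S\}\big),\qquad W_S(x)=\E R_S(x).$$
So $W_S(x)$ is the expected empty road ahead of $x$ once the buses in $S$ are removed. We write $W$, $W_i$ and $W_{ij}$ for $S=\emptyset$, $\{i\}$ and $\{i,j\}$, and similarly for $R$. These are $D$-periodic functions, and $0<W\le W_i\le W_{ij}$.

\section{Results}\label{s:results}

We begin with what holds for all windows, and then add assumptions that give more precise descriptions. All the theorems are proved in Appendix \ref{app}.

\subsection{Games with $n$ players}

\begin{thm}\label{t:general}\textbf{Non-cooperative game.} Let $n\ge2$ and let the windows be arbitrary.
\begin{enumerate}
\item[a)] For every finite Borel measure $\rho$ and every $\eps>0$, there is an $\eps$-equilibrium that uses at most $2n+\rho(\TT)/\eps$ positions.
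\end{enumerate}
Suppose now that $\rho$ has no atoms and has full support.
\begin{enumerate}
\item[b)] Limit equilibria exist, and they are exactly the Nash equilibria of the priority game. If $\eps_m$-equilibria converge to $\mu$ with $\eps_m\to0$, then their expected incomes converge to $w_i:=\E\,\bar u_i(Z)>0$. Conversely, for a limit equilibrium and $0<\eta<1$, the positions $Z_i+\eta(b_i-Z_i)$ form an $n\eta D$-equilibrium.

\item[c)] In a limit equilibrium, $\mu_j$ consists of atoms in $\{a_j\}\cup\{b_i:i\ne j\}$ and of a density $f_j\le1/w_j$. Any point of $\supp\mu_j$ that is not an endpoint of a window lies in the support of another bus, and
$$\sum_{i\ne j}W_{ij}(x)f_i(x)=1\qquad\text{for Lebesgue almost every }x\in\supp\mu_j .$$
If $b_1,\dots,b_n$ are distinct points of $\TT$, then almost surely no bus is capped and no two buses tie.

\item[d)] A profile is a Nash equilibrium if and only if it is a limit equilibrium and $U_i(b_i)\le w_i$ for every $i$.
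\end{enumerate}
\end{thm}

In words, a driver has three kinds of behavior. She hangs back at $a_j$, she escapes to a point $b_i$ where the reach of a rival ends, or she randomizes over a stretch that someone else also contests. The next result turns this into formulas.

\begin{thm}\label{t:explicit}\textbf{Identical buses and homogeneous demand.} Label the buses in the order of traffic, and let $g_k=a_{k+1}-a_k$ be the initial gaps.
\begin{enumerate}
\item[a)] Suppose that all buses start at the same point. Then $(v_{max},\dots,v_{max})$ is a Nash equilibrium if and only if $nd\le D$. It is the only limit equilibrium if and only if $nd<D$.

\item[b)] Suppose that $n\ge3$ and all gaps are positive. The only possible pure Nash equilibrium is $(v_{min},\dots,v_{min})$. It is one if and only if either all gaps are equal, or all gaps are at least $d$ and $g_{k+1}\le2d$ whenever $g_k=d$.

\item[c)] Suppose that all gaps are positive, and that no two consecutive gaps are both less than $d$. Call $(k,k+1)$ a \emph{pair} if $g_k<d$. There is exactly one limit equilibrium. In it, the buses that belong to no pair drive at $v_{min}$. For a pair, taking $a_{k+1}$ as the origin and $g=g_k$,
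$$Z_k=\begin{cases}-g&\text{with probability }1-p,\\ V&\text{with probability }p,\end{cases}
\qquad
Z_{k+1}=\begin{cases}0&\text{with probability }q,\\ V'&\text{with probability }p,\\ d-g&\text{with probability }1-p-q,\end{cases}$$
where $q=g/\lambda(0)$, $p=\int_0^\sigma dt/\lambda(t)$, and $V,V'$ have density $1/(p\lambda(t))$ on $(0,\sigma)$. If $n=2$, then $\lambda\equiv D$ and $\sigma=d-g$. If $n\ge3$, then
$$\lambda(t)=\ell_k-t,\qquad \sigma=\min\big\{d-g,\ \ell_k(1-e^{g/\ell_k-1})\big\}.$$
Writing $\varphi_k(\ell_k)=\sigma-(p+q)(\ell_k-\sigma)$, the numbers $\ell_k$ are the unique solution in $[d,\infty)$ of
\begin{equation}\label{e:ell}
\ell_k=\begin{cases}g_{k+1}+g_{k+2}+\varphi_{k+2}(\ell_{k+2})&\text{if $(k+2,k+3)$ is a pair},\\ g_{k+1}&\text{otherwise.}\end{cases}
\end{equation}

\item[d)] In case c), suppose also that no gap equals $d$. Then a Nash equilibrium exists if and only if $p+q=1$ for every pair.
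\end{enumerate}
\end{thm}

For $n=2$, parts a) and c) cover all initial positions, and they sharpen \cite[Theorem 1]{HL}. When the initial distance $d_0$ lies in $(0,d)$ we have $p+q=d/D<1$, so there is no Nash equilibrium, even in mixed strategies. For this case \cite{HL} gives a family of profiles with a parameter $q_2\le(d-d_0)/D$. By uniqueness, only the member with $q_2=(d-d_0)/D$ can be an $\eps$-equilibrium for arbitrarily small $\eps$. In the others, the rear bus gains by finishing just ahead of the slowest position of its rival.

A third bus can restore exact equilibrium, because it lowers the reward for overtaking. Take $D=5$ and $d=1$. By part d), there is a Nash equilibrium if the gaps are $(0.1,\,1.2,\,3.7)$, and there is none if they are $(0.1,\,2,\,2.9)$.

\subsection{Many interacting buses}
We now allow any number of windows to overlap. We assume \eqref{A1} and
\begin{equation}\tag{A2}\label{A2}
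\text{each window is disjoint in $\TT$ from at least one other window.}
\end{equation}
For identical buses and any demand, \eqref{A2} holds as soon as all initial gaps are shorter than $D-2d$ in road length. The scale of the problem is
$$G=\max_k\max\{a_{k+1}-a_k,\ b_{k+1}-b_k\},$$
which is the largest initial gap when buses are identical and demand is homogeneous.

We regard $Z_k$ as a real variable in $[a_k,b_k]$, with $Z_{k+n}=Z_k+D$ and $w_{k+n}=w_k$. Let $s_k$ be the largest point of its support. We write $Z_{(k)}$ for the final positions relabeled in increasing order. Formally,
$$N_k(x)=\#\{j\ge k:Z_j\le x\}-\#\{j<k:Z_j>x\},\qquad Z_{(k)}=\min\{x:N_k(x)\ge1\}.$$
We always have $a_k\le Z_{(k)}\le b_k$, and $Z_{(k)}=Z_k$ if there is no overtaking.

\begin{thm}\label{t:timetable}\textbf{Non-cooperative game.} Assume \eqref{A1} and \eqref{A2}. For every limit equilibrium there is a timetable $y$ with the following properties.
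\begin{enumerate}
\item[a)] For every $k$, $\ w_k=y_{k+1}-y_k\le2G$.
\item[b)] If $w_k<w_{k-1}$, then $s_j<a_k$ for all $j<k$, and $y_k\le a_k+w_k$.
\item[c)] If $i<k$ and $w_k>w_i$, then $s_k\ge b_i$, and almost surely
$$\min\{y_k,Z_k\}\ge b_i-\frac{20G^2}{w_k-w_i}.$$
\item[d)] If $\tau\ge\sqrt{40n}$, then $\PP(|Z_{(k)}-y_k|>2\tau G)\le2e^{-\tau^2/(8n)}$ for every $k$.
\end{enumerate}
\end{thm}

So income can fall from one bus to the next only at a place where nobody overtakes, and it can rise only where the bus in front is prepared to go as far as the one behind can reach. These are approximate forms of the conditions \eqref{e:kkt}, and they are strong enough to identify the equilibrium in a large fleet.

\begin{thm}\label{t:large}\textbf{Comparison with the cooperative game.} Assume \eqref{A1} and \eqref{A2}. Take any limit equilibrium, with the timetable $y$ of Theorem \ref{t:timetable}.
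\begin{enumerate}
\item[a)] There is a cooperative timetable $y^*$ such that
$$-12\lceil n^{2/3}\rceil G\le y_k-y_k^*\le2G\qquad\text{for all }k,$$
and
$$\PP\Big(\max_k|Z_{(k)}-y_k^*|>26\lceil n^{2/3}\rceil G\Big)\le2n\,e^{-6n^{1/3}}.$$
\item[b)] If each bus can reach the next $M\ge1$ buses, that is, $a_{k+M}\le b_k$ for all $k$, then
$$\frac1n\sum_{k=1}^n(w_k-h_k)^2\le\frac{34\,G^2}{\sqrt M}.$$
\end{enumerate}
\end{thm}

These bounds are meant for large fleets. If $G=O(D/n)$, the final positions agree with cooperative ones up to $O(Dn^{-1/3})$. The expected incomes of the individual drivers then agree with the cooperative ones up to a root mean square error of $O(M^{-1/4})$ times the average income.

\subsection{Long-run analysis}\label{s:longrun}
As in \cite{HL}, we repeat the game, and each round starts where the previous one ended. We assume that, conditionally on the past, the play in each round is some limit equilibrium of that round. For positions $x=(x_k)$ listed in increasing order, define the \textit{imbalance}
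$$\Theta(x)=\max_k\Big(x_k-\frac{kD}n\Big)-\min_k\Big(x_k-\frac{kD}n\Big).$$
It is less than $D$, and it vanishes only for evenly spaced buses. Let $\Theta_m$ be the imbalance after $m$ rounds.

\begin{thm}\label{t:longrun}\textbf{Non-cooperative game.} Consider identical buses and homogeneous demand, with $D$, $d$ and $m$ fixed. Let $n\to\infty$, with distinct starting points and largest initial gap $O(n^{-\gamma})$ for some $\gamma>2/3$. Then
$$\Theta_m-\max\{\Theta_0-md,\,0\}\longrightarrow0\qquad\text{in probability.}$$
Moreover, $\Theta_m\ge\max\{\Theta_0-md,0\}$ under any choice of speeds.
\end{thm}

Hence a large fleet of this kind becomes asymptotically balanced within $\lceil D/d\rceil$ rounds, and in the limit no dispatcher could reduce the imbalance faster.

\section{Concluding remarks}\label{s:concl}

The driving practices found in \cite{HL} persist with more operators, but their conditions change. Racing from a common start breaks down once $nd>D$. Hanging back can be an equilibrium when every bus is within reach of the next, provided the spacing is exactly even. Under the assumptions of Theorem \ref{t:large}, competition in a large fleet with small gaps gives nearly the cooperative distribution of buses and of expected incomes. This does not say that the realized gaps are regular, so it does not settle the comparison of waiting times or of road safety.

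Several questions remain. We have no exact formula or uniqueness theorem for general configurations in which three or more buses interact, and we do not know whether the exponents in Theorem \ref{t:large} are optimal. Our proof of Theorem \ref{t:timetable} needs \eqref{A2}, so it leaves out a fleet gathered around a single bus. Lastly, our drivers look only one round ahead, as do those of \cite{HL}, and it would be interesting to let them value future rounds.

\appendix
\section{Computations}\label{app}

We use two classical results besides standard facts on weak convergence. Every finite game has a mixed Nash equilibrium \cite{Nash}. If $X$ is a sum of at most $n$ independent indicators and $t>0$, then $\PP(X-\E X\ge t)$ and $\PP(X-\E X\le-t)$ are at most $e^{-2t^2/n}$ \cite{Hoef}.

We start with two lemmas on the functions $W_S$.

\begin{lem}\label{l:W}
Fix a mixed profile and a proper subset $S$ of the buses. The function $W_S$ is right-continuous and $W_S(x-)\le W_S(x)$, with strict inequality exactly when some bus outside $S$ has an atom at $x$. On any interval where no two buses outside $S$ have a common atom, we have the identity of measures
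\begin{equation}\label{e:dW}
dx+dW_S=\sum_{j\notin S}W_{S\cup\{j\}}\,d\mu_j .
\end{equation}
In particular, $W_S$ has slope $-1$ on any open interval where the buses outside $S$ put no mass.
\end{lem}

\begin{proof}
The quantity $x+R_S(x)$ is the first point after $x$ occupied by a bus outside $S$. As a function of $x$, it is a right-continuous step function that jumps by $R_S(x)>0$ at each such occupied point. Bounded convergence gives the first assertions. If $j$ is the only bus outside $S$ located at $x$, the jump equals $R_{S\cup\{j\}}(x)$, and the function $R_{S\cup\{j\}}$ is independent of $Z_j$. Summing the jumps and taking expectations gives \eqref{e:dW}.
\end{proof}

Note that $U_i(x)\le W_i(x)$ and $\bar U_i(x)\le W_i(x)$. Both are equalities unless another bus has an atom at $x$, so they are equalities outside a countable set.

\begin{lem}\label{l:P}
In a Nash equilibrium of the priority game with incomes $w_i$, we have
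\begin{align}
W_i&\le w_i\quad\text{on }[a_i,b_i),\label{P1}\\
W_i&\ge w_i\quad\text{on }\supp\mu_i.\label{P2}
\end{align}
In particular $w_i>0$. No two buses have a common atom at which both are free.
\end{lem}

\begin{proof}
We have $\bar U_i\le w_i$ on $I_i$, and \eqref{P1} follows by right-continuity of $W_i$. Next, $W_i\ge\bar U_i=w_i$ holds $\mu_i$-almost everywhere. By Lemma \ref{l:W}, $W_i$ is upper semicontinuous, so $\{W_i\ge w_i\}$ is closed, and \eqref{P2} follows. At a common atom $x$ of two free buses $i$ and $j$, we would have $w_i=\bar U_i(x)<W_i(x)$, against \eqref{P1}.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem \ref{t:general}}:

\medskip
\noindent$\bullet$ \textbf{Case a)}
Form a grid with the $2n$ endpoints of the windows and the points $\inf\{x>a_1:\rho((a_1,x])\ge m\eps\}$, for the integers $1\le m\le\rho(\TT)/\eps$. Each open arc between consecutive grid points has mass at most $\eps$. Restrict each bus to the grid points of its window, and take a Nash equilibrium of this finite game.

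Suppose that bus $i$ deviates to a point $x\in I_i$ off the grid. The next grid point $x'$ belongs to $I_i$, because $b_i$ is on the grid. If a rival is at $x'$, the income at $x$ is $\rho([x,x'))\le\eps$. Otherwise it is $\rho([x,x'))$ plus the income at $x'$. Hence $U_i(x)\le U_i(x')+\eps\le\E\,u_i(Z)+\eps$.

\medskip
\noindent$\bullet$ \textbf{Case b)}
Limit equilibria exist by a) and weak compactness. Let $\mu^m\to\mu$ be $\eps_m$-equilibria with $\eps_m\to0$, and pass to a subsequence along which the expected incomes converge to numbers $w_i'$. Then $\sum_iw_i'=D$, and $w_i'\ge\limsup_mU_i^m(x)$ for every $x\in I_i$.

If no other bus has an atom at $x$ under $\mu$, then $u_i(x,\cdot)$ is almost everywhere continuous, so $U_i^m(x)\to W_i(x)$. By right-continuity, $w_i'\ge W_i\ge\bar U_i$ on $[a_i,b_i)$.

To treat $b_i$, we check that $\bar u_i(b_i,\cdot)$ is lower semicontinuous on $\prod_{j\ne i}I_j$. At a profile with a free bus at $b_i$ it is zero, and there is nothing to prove. At any other profile, the rivals located at $b_i$ are capped and can only be moved backwards. So $R_i(b_i)$ is continuous at that profile, and small perturbations can only remove buses from $b_i$. This proves the claim. Since $\bar u_i(b_i,\cdot)\le u_i(b_i,\cdot)$, the portmanteau theorem gives $w_i'\ge\bar U_i(b_i)$.

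We have shown that $w_i'\ge\sup_{I_i}\bar U_i\ge\E\,\bar u_i(Z)$. The first and last terms both add up to $D$ over $i$, so equality holds throughout. Hence $\mu$ is a Nash equilibrium of the priority game, and $w'=w$ for every convergent subsequence.

Conversely, let $\mu$ be a Nash equilibrium of the priority game, and put $\hat Z_j=Z_j+\eta(b_j-Z_j)$. For every $x$ we have $\delta(x,\hat Z_j)\le\delta(x,Z_j)+\eta D$. So against $\hat Z_{-i}$, a position $x\in[a_i,b_i)$ earns at most $W_i(x)+\eta D\le w_i+\eta D$. For the position $b_i$ we have
$$u_i(b_i,\hat Z_{-i})\le\bar u_i(b_i,Z_{-i})+\eta D,$$
because a free bus at $b_i$ is moved strictly ahead by at most $\eta D$, while capped buses do not move. Thus no strategy earns more than $w_i+\eta D$ against $\hat Z_{-i}$. Incomes add up to $D$, so under $\hat Z$ bus $i$ earns at least $w_i-(n-1)\eta D$. Therefore $\hat Z$ is an $n\eta D$-equilibrium. Letting $\eta\to0$ shows that $\mu$ is a limit equilibrium.

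\medskip
\noindent$\bullet$ \textbf{Case c)}
Suppose that $\mu_j$ has an atom at a point $x\notin\{a_j\}\cup\{b_i:i\ne j\}$. If the support of some bus $i\ne j$ accumulated at $x$ from the left, we would have $x\in(a_i,b_i)$, and Lemma \ref{l:W} and \eqref{P2} would give $W_i(x)>W_i(x-)\ge w_i$. This contradicts \eqref{P1}. So $W_j$ has slope $-1$ on some interval $(x-\eta,x)\subset I_j$.

Any rival located at $x$ is free. If $j$ is capped at $x$, it earns nothing in a tie, so $\bar U_j(x)=W_j(x-)$. If $j$ is free at $x$, no rival has an atom there by Lemma \ref{l:P}, and the same equality holds. Since $x$ is an atom, $\bar U_j(x)=w_j$. Hence $W_j>w_j$ on $(x-\eta,x)$, which contradicts \eqref{P1}. This locates the atoms. If the $b_i$ are distinct, it follows that $\mu_j(\{b_j\})=0$, and then Lemma \ref{l:P} excludes ties.

Now let $J$ be an open interval containing no endpoint of a window, and hence no atom. Let $x\in J\cap\supp\mu_j$. Then $x\in\supp\mu_i$ for some $i\ne j$, since otherwise $W_j$ would have slope $-1$ near $x$, against \eqref{P1} and \eqref{P2}. For $x'>x$ in $J$ we have $W_i(x')\le w_i\le W_i(x)$. Also $W_{ij}\ge W_j\ge w_j$ on $\supp\mu_j$. So \eqref{e:dW} gives
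$$w_j\,\mu_j((x,x'])\le\int_{(x,x']}W_{ij}\,d\mu_j\le x'-x+W_i(x')-W_i(x)\le x'-x .$$
The bound $w_j\,\mu_j((x,x'])\le x'-x$ extends to all $x<x'$ in $J$, on replacing $x$ by the first point of $\supp\mu_j$ in $[x,x']$, if there is one. Thus $\mu_j$ has a density $f_j\le1/w_j$ on $J$. Finally, \eqref{e:dW} gives $W_j'=-1+\sum_{i\ne j}W_{ij}f_i$ almost everywhere in $J$, and every point of $J\cap\supp\mu_j$ is a local maximum of $W_j$. This yields the stated equation.

\medskip
\noindent$\bullet$ \textbf{Case d)}
A Nash equilibrium is the limit of a constant sequence, so by b) its incomes are the $w_i$, and $U_i(b_i)\le w_i$. Conversely, in a limit equilibrium $U_i\le W_i\le w_i$ on $[a_i,b_i)$. If also $U_i(b_i)\le w_i$ for all $i$, then $\E\,u_i(Z)\le\sup U_i\le w_i$. Both ends add up to $D$ over $i$, so equality holds. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:explicit}}:

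\medskip
\noindent$\bullet$ \textbf{Case a)}
Let $[a,b]$ be the common window. If all buses go to $b$, each earns $D/n$, and the best deviation is to $a$, which earns $d$. This gives the first assertion.

Let $nd<D$. A bus at $b$ earns $D/n$ if all its rivals are there, and at least $(D-d)/(n-1)>D/n$ otherwise. So in a limit equilibrium $w_i\ge\bar U_i(b)\ge D/n$ for all $i$. These must be equalities, which forces every bus to be at $b$ almost surely. If $nd=D$, then $n\ge3$, and there is a second Nash equilibrium with one bus at $a$ and the others at $b$. Indeed, each bus then earns $d$, and no deviation earns more. If $nd>D$, racing is not a limit equilibrium, since the deviation to $a$ is also profitable in the priority game.

\medskip
\noindent$\bullet$ \textbf{Case b)}
By Theorem \ref{t:general}.c, a pure Nash equilibrium has no ties. A bus at $z_k>a_k$ would then gain by slowing down slightly, so $z_k=a_k$ for all $k$, and bus $k$ earns $g_k$.

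If $g_k<d$, bus $k$ can earn almost $g_{k+1}$ by passing bus $k+1$, so equilibrium requires $g_{k+1}\le g_k<d$. Going around the circuit, all gaps must be equal. Conversely, with equal gaps no deviation earns more than $D/n$, because $d<D/2<(n-1)D/n$ prevents bus $k$ from reaching $a_{k+n-1}$. If all gaps are at least $d$, the only deviation that can be profitable is a tie with bus $k+1$ when $g_k=d$, and it earns $g_{k+1}/2$.

\medskip
\noindent$\bullet$ \textbf{Case c)}
Take any limit equilibrium. By Theorem \ref{t:general}.c, there are no ties and no capped buses, and a bus $k$ that belongs to no pair stays at $a_k$.

Consider a pair, with windows $[-g,d-g]$ and $[0,d]$. The other buses put no mass in $[-g,d)$. On this interval, the function $\lambda:=W_{k,k+1}$ equals $D$ if $n=2$. If $n\ge3$ it equals $\ell-t$, where $\ell=\ell_k\ge d$ is the expected position of the first bus ahead of the pair. By \eqref{e:dW},
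\begin{equation}\label{e:pair}
dW_k=-dt+\lambda\,d\mu_{k+1},\qquad dW_{k+1}=-dt+\lambda\,d\mu_k .
\end{equation}
By Theorem \ref{t:general}.c, the only possible atom of $\mu_k$ is $-g$, and those of $\mu_{k+1}$ are $0$ and $d-g$. All the remaining mass lies in $(0,d-g)$, and inside this interval the two supports coincide.

Let $t>0$ belong to $\supp\mu_{k+1}$. Then $\mu_k$ charges every interval $(t-\eta,t)$, for otherwise $W_{k+1}$ would exceed $w_{k+1}$ just to the left of $t$. Hence $\mu_{k+1}$ charges these intervals too. It follows that $\supp\mu_{k+1}=[0,\sigma]$ for some $0\le\sigma\le d-g$. On $(0,\sigma)$ both $W_k$ and $W_{k+1}$ are constant, so by \eqref{e:pair} both densities equal $1/\lambda$. Put $p=\int_0^\sigma dt/\lambda(t)$ and $q=\mu_{k+1}(\{0\})$. Again by \eqref{e:pair},
\begin{equation}\label{e:q}
W_k(0)-W_k(-g)=q\lambda(0)-g .
\end{equation}
If $\sigma=0$, then $q=1$ and $Z_k=-g$. As $\lambda(0)>g$, equation \eqref{e:q} would give $W_k(0)>w_k$, against \eqref{P1}. So $\sigma>0$ and $W_k(0)=w_k\ge W_k(-g)$, which gives $q>0$. Then $p<1$, so $\mu_k$ has an atom at $-g$, and \eqref{e:q} yields $q=g/\lambda(0)$. Finally, $p+q\le1$, and strict inequality requires an atom at $d-g$, and hence $\sigma=d-g$. For $n=2$ we have $p+q=(\sigma+g)/D<1$. For $n\ge3$ we have $p=\log(\ell/(\ell-\sigma))$. In both cases we obtain the stated value of $\sigma$.

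It remains to determine the numbers $\ell_k$ when $n\ge3$. We have
$$w_{k+1}=W_{k+1}(\sigma)=\ell-\sigma,\qquad w_k=W_k(\sigma-)=(p+q)(\ell-\sigma).$$
The left limit of $x+W(x)$ is $\E\min\{Z_k,Z_{k+1}\}$ at $-g$, and it is $\ell$ at $d$. By \eqref{e:dW} with $S=\emptyset$, these differ by $w_k+w_{k+1}$. Hence $\E\min\{Z_k,Z_{k+1}\}=\varphi_k(\ell)$, and \eqref{e:ell} follows.

The function $\ell(1-e^{g/\ell-1})$ is increasing on $[d,\infty)$, so $\varphi_k$ is continuous there and has at most two smooth pieces. Where $\sigma<d-g$, we have $p=1-g/\ell$ and $\varphi_k=\ell(1-2e^{-p})$, so
$$\varphi_k'=1-2pe^{-p}\in(0,1).$$
Where $\sigma=d-g$, we have $\sigma/\ell=1-e^{-p}$, and differentiation gives
$$\varphi_k'=-p+(1-q)(1-e^{-p})\in(-1,0).$$
Therefore $|\varphi_k(\ell)-\varphi_k(\ell')|<|\ell-\ell'|$ whenever $\ell\ne\ell'$. If \eqref{e:ell} had two solutions, the equation for a pair at which they differ most would give a contradiction. So there is at most one limit equilibrium, and by Theorem \ref{t:general}.b there is exactly one.

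\medskip
\noindent$\bullet$ \textbf{Case d)}
We apply Theorem \ref{t:general}.d to the unique limit equilibrium. If $p+q<1$ for some pair, then $\sigma=d-g$ and $U_k(b_k)=w_k+(1-p-q)\lambda(\sigma)/2>w_k$. Otherwise, since no gap equals $d$, there is no atom at any $b_i$. Then $U_i(b_i)=W_i(b_i-)\le w_i$ for all $i$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:timetable}}:

\medskip
We first compare incomes at the top of a support. By \eqref{A2}, some bus always lies in $(b_k,a_k+D)$. Consequently,
\begin{equation}\label{e:nowrap}
R(x)=R_k(x)\qquad\text{whenever }Z_k\le x\le b_k .
\end{equation}
Taking $x=s_k$ and using \eqref{P2}, we get $W(s_k)=W_k(s_k)\ge w_k$. Since $W_j\ge W$, inequality \eqref{P1} shows that for all $j,k\in\ZZ$,
\begin{equation}\label{e:star}
a_j\le s_k<b_j\quad\Longrightarrow\quad w_j\ge w_k .
\end{equation}

Next we construct the timetable. Let $F_j(x)=\PP(Z_j\le x)$ for $j\in\ZZ$. By \eqref{A1} and Theorem \ref{t:general}.c, there are no ties and no capped buses, so $W_j=w_j$ holds $\mu_j$-almost everywhere. Equation \eqref{e:dW} with $S=\emptyset$ becomes
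\begin{equation}\label{e:flow}
dx+dW=\sum_{j\in\ZZ}w_j\,dF_j .
\end{equation}
Hence for each $k$ there is a constant $y_k$ such that, for all real $x$,
\begin{equation}\label{e:bal}
\sum_{j\ge k}w_jF_j(x)-\sum_{j<k}w_j(1-F_j(x))=x+W(x)-y_k .
\end{equation}
Both sums have finitely many nonzero terms. Subtracting consecutive equations gives $y_{k+1}-y_k=w_k$, and so $y_{k+n}=y_k+D$. For $x<a_k$ the first sum vanishes, which gives $y_k\ge a_k$. In the equation for $k+1$, the second sum tends to zero as $x\uparrow b_k$, because no bus is capped. Thus $y_{k+1}\le b_k+W(b_k-)\le b_k+w_k$, that is, $y_k\le b_k$. So $y$ is a timetable. We prove b) before the bound in a).

\medskip
\noindent$\bullet$ \textbf{Case b)}
Let $w_k<w_{k-1}$. Since $s_{k-1}<b_k$, \eqref{e:star} gives $s_{k-1}<a_k$. Suppose that $s_j\ge a_k$ for some $j<k-1$. Then $a_k\le s_j<b_k$, so $w_k\ge w_j$. Also $a_j\le s_{k-1}<a_k\le b_j$, so $w_j\ge w_{k-1}$. This is a contradiction. Hence both sums in \eqref{e:bal} tend to zero as $x\uparrow a_k$, and
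$$y_k=a_k+W(a_k-)\le a_k+W_k(a_k)\le a_k+w_k .$$

\medskip
\noindent$\bullet$ \textbf{Case a)}
If $w$ is constant, it equals $D/n\le G$. Otherwise, let $k,\dots,l$ be a maximal run of indices where $w$ takes its largest value $\bar w$. If $l>k$, then b) applied to $l+1$ gives
$$(l-k+1)\bar w=y_{l+1}-y_k\le a_{l+1}+\bar w-a_k\le(l-k+1)G+\bar w,$$
so $\bar w\le2G$. If $l=k$, then \eqref{e:star} gives $b_{k-1}\le s_k<a_{k+1}$. So bus $k+1$ always lies in $(s_k,b_{k+1}]$, and $\bar w\le W(s_k)\le b_{k+1}-b_{k-1}\le2G$.

\medskip
\noindent$\bullet$ \textbf{Case c)}
Put $H=2G$. We first bound the probability of a long empty stretch. We have $W\le H$ everywhere. Indeed, given $x$, choose $j$ with $b_{j-1}\le x<b_j$. If $x\ge a_j$, then $W(x)\le w_j$, and otherwise $W(x)\le b_j-x\le G$. For $0<t<D$, equation \eqref{e:flow} then gives
$$H\sum_{l=1}^n\mu_l((x,x+t])\ge t+W(x+t)-W(x)\ge t-H .$$
Removing one bus lowers the sum by at most one. By independence,
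\begin{equation}\label{e:tail}
\PP(R_j(x)>t)=\prod_{l\ne j}\big(1-\mu_l((x,x+t])\big)\le\min\{1,e^{2-t/H}\}.
\end{equation}
The final bound also holds for $t\ge D$, where the probability is zero.

Now let $i<k$ and $\Delta=w_k-w_i>0$. Since $s_k\ge a_i$, \eqref{e:star} gives $s_k\ge b_i$. Define
$$\kappa(u)=\int_u^\infty\min\{1,e^{2-t/H}\}\,dt,\qquad\psi(x)=\E\big[\kappa(Z_k-x)\mathbf 1_{\{Z_k>x\}}\big].$$
By Fubini's theorem,
$$\int_{\mathbb R}\psi(x)\,dx=\int_0^\infty t\min\{1,e^{2-t/H}\}\,dt=5H^2=20G^2 .$$
For $x\in[a_k,b_k]$, equations \eqref{e:nowrap} and \eqref{e:tail} and the independence of $R_k$ and $Z_k$ give
$$W_k(x)-W(x)=\E\big[(R_k(x)-(Z_k-x))^+\mathbf 1_{\{Z_k>x\}}\big]\le\psi(x).$$
If $x<b_i$ lies in the support of $Z_k$, then $W_k(x)\ge w_k$ and $W(x)\le W_i(x)\le w_i$, so $\psi(x)\ge\Delta$. Let $\underline s_k$ be the smallest point of that support. For any $x'\in[\underline s_k,b_i)$, let $x$ be the last point of the support with $x\le x'$. There is no mass in $(x,x']$ and $\kappa$ is decreasing, so $\psi(x')\ge\psi(x)\ge\Delta$. Integrating, we obtain
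\begin{equation}\label{e:pen}
(w_k-w_i)(b_i-\underline s_k)\le20G^2,
\end{equation}
which is the bound for $Z_k$.

For the bound on $y_k$ we may assume that $y_k<b_i$. At $x=y_k$ the right side of \eqref{e:bal} is positive, so $\underline s_l\le y_k$ for some $l\ge k$. We claim that $w_l\ge w_k$. If $l>k$, this follows from \eqref{e:star}, because $a_l\le y_k<b_i\le s_k<b_l$. Applying \eqref{e:pen} to $i$ and $l$, we conclude that
$$b_i-y_k\le b_i-\underline s_l\le\frac{20G^2}{w_l-w_i}\le\frac{20G^2}{w_k-w_i}.$$

\medskip
\noindent$\bullet$ \textbf{Case d)}
Only the indices $j$ with $x\in[a_j,b_j]$ contribute random terms to $N_k(x)$. They belong to different buses, since windows are shorter than $D$. So $N_k(x)$ is a constant plus a sum of at most $n$ independent indicators. Its mean is $A-B$, where
$$A=\sum_{l\ge k}F_l(x),\qquad B=\sum_{j<k}(1-F_j(x)).$$

First take $x=y_k-2\tau G$. The right side of \eqref{e:bal} is at most $-2(\tau-1)G<0$, so there are indices $j<k$ with $F_j(x)<1$. Choose one with the largest income. Every $l\ge k$ with $F_l(x)>0$ satisfies $a_l\le x<s_j<b_l$, and so $w_l\ge w_j$ by \eqref{e:star}. Hence $w_j(A-B)\le-2(\tau-1)G$. Since $w_j\le2G$, we get $A-B\le1-\tau$, and
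$$\PP(Z_{(k)}\le x)=\PP(N_k(x)\ge1)\le e^{-2\tau^2/n}.$$

For the other tail we may assume that $b_k>y_k+2\tau G$, because $Z_{(k)}\le b_k$. Take $x=y_k+\tau G$. If $l\ge k$ and $F_l(x)>0$, then $b_k-\underline s_l>\tau G$, so $w_l\le w_k+20G/\tau$ by \eqref{e:pen}. If $j<k$ and $F_j(x)<1$, then $b_j-y_k>\tau G$, so $w_j\ge w_k-20G/\tau$ by c). All these indices have $x$ in their windows, so $A+B\le n$. Now \eqref{e:bal} and $\tau^2\ge40n$ give
$$\tau G\le w_k(A-B)+\frac{20Gn}\tau\le w_k(A-B)+\frac{\tau G}2 .$$
Thus $A-B\ge\tau/4$, and $\PP(Z_{(k)}>x)=\PP(N_k(x)\le0)\le e^{-\tau^2/(8n)}$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:large}}:

\medskip
For a cooperative timetable $y^*$, put $e_k=y_k-y_k^*$. This sequence has period $n$, and $e_{k+1}-e_k=w_k-h_k$. We will use the following consequence of Theorem \ref{t:timetable}.c. For every integer $r\ge1$,
\begin{equation}\label{e:slope}
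b_k-y_k\ge2rG\ \text{ and }\ k-r\le i<k\quad\Longrightarrow\quad w_k-w_i\le\frac{20G}r .
\end{equation}
Indeed, the hypotheses give $b_i-y_k\ge rG$.

\medskip
\noindent$\bullet$ \textbf{Case a)}
Let $r=\lceil n^{2/3}\rceil\le n$. If $e$ is constant, then $y$ is itself cooperative, and the first assertion holds with $y^*=y$. Assume that $e$ is not constant. We may also assume that $\max e\ge0$. Otherwise we replace $y^*$ by $y^*+\max e$, which lies between $y$ and $y^*$ and is therefore a cooperative timetable.

For the upper bound, choose $k$ with $e_k=\max e>e_{k+1}$. Then $w_k-h_k<0\le w_{k-1}-h_{k-1}$, so either $w_k<w_{k-1}$ or $h_k>h_{k-1}$. In the first case, $e_k\le y_k-a_k\le2G$ by Theorem \ref{t:timetable}. In the second, $e_k=y_k-b_k\le0$ by \eqref{e:kkt}.

For the lower bound, suppose that $e_{k_0}=-2rG-\Omega$ with $\Omega>0$. Let $i_0<k_0<j_0$ be the nearest indices on each side where $e\ge-2rG$. By periodicity they exist and $j_0-i_0\le n$. There are $i\in[i_0,k_0)$ and $j\in[k_0,j_0)$ such that
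$$w_i-h_i\le-\frac\Omega{k_0-i_0},\qquad w_j-h_j\ge\frac\Omega{j_0-k_0}.$$
Therefore $(w_j-w_i)-(h_j-h_i)\ge4\Omega/n$. Every $k\in(i,j]$ satisfies $y_k^*>y_k+2rG$. On the one hand, this gives $y_k^*>a_k$, so $h_j\ge h_i$ by \eqref{e:kkt}. On the other hand, it gives $b_k-y_k>2rG$, so we may apply \eqref{e:slope} along at most $\lceil n/r\rceil\le2n/r$ steps from $i$ to $j$. We obtain
$$\frac{4\Omega}n\le w_j-w_i\le\frac{40nG}{r^2}.$$
Since $n^2\le r^3$, it follows that $\Omega\le10rG$, and so $e\ge-12rG$.

The probability bound follows from Theorem \ref{t:timetable}.d with $\tau=7r$ and a union bound over one period, because $\tau^2/(8n)\ge6n^{1/3}$.

\medskip
\noindent$\bullet$ \textbf{Case b)}
Put $\alpha_k=(w_k-w_{k-1})^+$ and $\beta_k=(w_{k-1}-w_k)^+$. Sums over $k$ run over one period. Summation by parts gives
$$\sum_k(w_k-h_k)^2=-\sum_ke_k(\alpha_k-\beta_k)+\sum_ke_k(h_k-h_{k-1}).$$
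Each term of the last sum is at most zero, by \eqref{e:kkt}. Moreover $-e_k\le b_k-y_k$, and $e_k\le y_k-a_k\le2G$ whenever $\beta_k>0$. For integers $r\ge0$, define
$$S_r=\sum_k\alpha_k\mathbf 1_{\{b_k-y_k\ge2rG\}} .$$
By periodicity $\sum_k\beta_k=S_0$. Also $b_k-y_k\le2G\sum_{r\ge0}\mathbf 1_{\{b_k-y_k\ge2rG\}}$. Hence
\begin{equation}\label{e:energy}
\sum_k(w_k-h_k)^2\le2G\Big(2S_0+\sum_{r\ge1}S_r\Big).
\end{equation}

To bound $S_r$, note that parts b) and c) of Theorem \ref{t:timetable} give
\begin{equation}\label{e:sep}
k<l,\quad\alpha_k>0,\quad\beta_l>0\quad\Longrightarrow\quad b_{k-1}\le s_k<a_l .
\end{equation}
As $a_{k-1+M}\le b_{k-1}$, this forces $l\ge k+M$. So within $M$ consecutive indices no decrease of $w$ follows an increase, and the $\alpha_k$ add up to at most $2G$ there. Averaging over the $n$ shifts of such a block, we get $S_r\le S_0\le2nG/M$.

Now let $r\ge1$. In a block of $r$ consecutive indices, let $k\le k'$ be the first and the last with a positive term in the sum defining $S_r$, if there are any. Then $b_{k-1}\ge b_{k'}-rG>y_{k'}\ge a_{k'}$. By \eqref{e:sep}, $w$ does not decrease between $k$ and $k'$. The block therefore contributes at most $w_{k'}-w_{k-1}$, which is at most $20G/r$ by \eqref{e:slope}. Averaging again, $S_r\le20nG/r^2$. Thus
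$$\sum_{r\ge1}S_r\le nG\int_0^\infty\min\Big\{\frac2M,\frac{20}{t^2}\Big\}\,dt=2nG\sqrt{\frac{40}M}.$$
Substituting in \eqref{e:energy}, we find
$$\frac1n\sum_k(w_k-h_k)^2\le G^2\Big(\frac8M+\frac{4\sqrt{40}}{\sqrt M}\Big)\le\frac{34\,G^2}{\sqrt M}.$$
\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{t:longrun}}:

\medskip
Consider one round. The imbalance is invariant under translations, so its value at the start of the round is $\Theta(a)$. Denote its value at the end by $\Theta'$. Under any speeds $a_k\le Z_{(k)}\le a_k+d$, so $\Theta'\ge(\Theta(a)-d)^+$. Iterating gives the last assertion of the theorem.

A cooperative timetable satisfies $\Theta(y^*)\le(\Theta(a)-d)^+$. To see this, suppose that $\xi_k=y_k^*-kD/n$ is not constant. Choose $k$ with $\xi_k=\max\xi>\xi_{k+1}$, and $l$ with $\xi_l=\min\xi<\xi_{l+1}$. Then $h_k<h_{k-1}$ and $h_l>h_{l-1}$. By \eqref{e:kkt}, $y_k^*=a_k$ and $y_l^*=a_l+d$, so $\Theta(y^*)=\xi_k-\xi_l\le\Theta(a)-d$.

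Suppose that the round starts from distinct positions with largest gap $G<D-2d$, so that \eqref{A1} and \eqref{A2} hold. By Theorem \ref{t:large}.a, with probability at least $1-2ne^{-6n^{1/3}}$,
$$(\Theta(a)-d)^+\le\Theta'\le(\Theta(a)-d)^++52\lceil n^{2/3}\rceil G .$$
The final positions are almost surely distinct, by Theorem \ref{t:general}.c. The new gaps are the variables $R_j(Z_j)$. By \eqref{e:tail} and the independence of $R_j$ and $Z_j$, they are all at most $4G(1+\log n)$ with probability at least $1-1/n$.

By induction, with probability tending to one, each of the $m$ rounds starts from distinct positions with $G=O(n^{-\gamma}\log^mn)$ and satisfies the displayed inequalities. The accumulated error is $O(n^{2/3-\gamma}\log^mn)$, which tends to zero. \hfill$\square$

\end{document}
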